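\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Gf}{G_{full}}
\newcommand{\Gt}{G_{test}}
\newcommand{\Gr}{G_{train}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}

\title{Which Knowledge Graph Queries Can Be Evaluated\\ Under the Open-World Assumption?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models that answer logical queries on a knowledge graph (KG) are scored against a test graph that is itself incomplete. Yang, Lin and Zhang showed that this can reverse the order of two models, and they suggested that multi-hop queries may suffer more. We determine exactly which query types allow the correct order to be recovered. Suppose that facts are missing independently at a known rate. We prove that a number of test queries independent of the size of the KG suffices \emph{if and only if} the query type is a Boolean combination of conjunctive queries with inequalities. The query type is not assumed to be first-order, or even computable. Inside this class, the closed-world metric is recovered by deleting further test facts and extrapolating. This includes filtered MRR and Hits@K on queries with boundedly many possible answers. Outside the class, every method needs $\exp(\Omega(S^{1/6}))$ test queries in the worst case, for infinitely many sizes $S$ of the graph around a query. The main step is a preservation theorem for finite structures: the class consists exactly of the queries for which only boundedly many single deletions can change an answer. Among the fourteen query types of the standard BetaE benchmark, thirteen are in the class and one, \texttt{inp}, is not.
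\end{abstract}

\section{Introduction}

A knowledge graph (KG) records facts as labeled edges between entities. Real KGs omit many true facts, so models are trained to predict the answers that a query would have on the complete graph. The query may ask for one missing edge, or it may combine several hops with conjunction, disjunction and negation. In each case the predictions are checked against an incomplete graph. \citet{yang} call this the \emph{open-world problem}. They ask whether the incomplete graph leads to the same conclusions as the complete one, and they show that it need not. They also note that multi-hop queries may make matters worse, and they leave a more fundamental solution as future work.

Table~\ref{tab:example} shows what changes with more than one hop. The query is ``\emph{Which films feature an actor born in this town?}'', and each fact is missing with probability $1/2$. Every prediction of model $\mA$ is correct and is supported by one actor. Only half of the predictions of model $\mB$ are correct, but each correct one is supported by eight actors. An answer with one supporting path survives with probability $1/4$, and an answer with eight survives with probability $1-(3/4)^8$. The test graph therefore prefers the weaker model, however many test queries are used.

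\begin{table}[h]
\centering
\caption{A two-hop query on which missing facts reverse the order of two models.}
\label{tab:example}
\begin{tabular}{lccc}
\toprule
 & paths per correct prediction & true precision & expected reported precision\\
\midrule
model $\mA$ & 1 & $100\%$ & $25\%$\\
model $\mB$ & 8 & $50\%$ & $45\%$\\
\bottomrule
\end{tabular}
\end{table}

The example leaves two possibilities. 1) \textbf{Correctable bias.} The test graph contains the information needed to order the models, and a better procedure extracts it. 2) \textbf{Lost information.} No procedure orders the models with a reasonable number of test queries. We show that the logical form of the query decides between them.

Our main contribution is a complete classification (Theorem~\ref{thm:main}). A query type can be evaluated in the open world exactly when it is a Boolean combination of conjunctive queries with inequalities. A single procedure, which only calls the usual evaluation routine on subsamples of the test graph, works for all these types. For every other type, all procedures need a stretched-exponential number of test queries. The two sides meet because of a new preservation theorem (Theorem~\ref{thm:pres}). We also identify the query types that need no correction, and show that for all others the missing rate has to be known (Theorem~\ref{thm:naive}). Finally, we classify the standard benchmark queries.

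\section{Background and related work}

\paragraph{Logical queries on KGs}
The benchmark of \citet{betae} has fourteen query types, of which five use negation. \citet{yin} examine the logical meaning of these types and add further existential ones. Models are usually compared by filtered mean reciprocal rank (MRR) or Hits@K. Each test answer is ranked against the entities not known to be answers, and a weight $h(\text{rank})$ is averaged over the test answers.

\paragraph{Evaluation with missing facts}
We use the missing fact model of \citet{yang}. They analyze ranking metrics for an idealized classifier, assuming that \emph{answers} go missing independently, and propose $\log$-MRR and $p$-MRR. \citet{moon} give a wider family of rank metrics and argue that it is more consistent in the open world. These works study particular metrics, whereas we ask what any procedure can do for a given query type. For multilabel problems, \citet{schultheis} derive the unique unbiased estimators under missing labels and point out their large variance. \citet{klusowski} study the estimation of subgraph counts from a sampled graph.

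Our statistical tools have known origins. Adding noise and extrapolating back is the SIMEX idea of \citet{simex}. Bounded analytic continuation is the main tool in lossy population recovery \citep{moitra,psw,dos}. Lower bounds of the form $\exp(\Omega(m^{1/3}))$ are known for noisy population recovery on $m$ bits \citep{psw,dos}. Our lower bound combines moment matching \citep{cailow} with the polynomial argument of \citet{nisan}.

\paragraph{Preservation theorems and sensitivity}
A preservation theorem derives the syntactic form of a query from its behavior under changes to the structure. On finite structures several classical ones fail \citep{ajtai}, while the homomorphism preservation theorem holds \citep{rossman}. Our certificates resemble the bounded cores of \citet{sankaran}, with facts deleted instead of elements. Our pivots correspond to counterfactual causes in databases \citep{meliou}.

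After complementing the input bits, our sensitive blocks and certificates give the monotone block sensitivity and hitting set complexity of \citet{knop}; see also \citet{byramji}. Knop et al.\ bound the second by the square of the first times the logarithm of the number of monomials. That logarithm grows with the KG even for two-hop queries. The sensitivity theorem \citep{huang} does not apply either, because it also needs a bound on the number of \emph{insertions} that change the answer. We obtain a bound independent of the KG from single deletions and symmetry alone. To our knowledge, neither this preservation theorem nor the classification was known.

\section{Open-world problem for logical queries}
\label{sec:def}

Fix an infinite pool $E$ of entities and a finite set $R$ of relations. A KG is a finite set of facts $r(a,b)$ with $r\in R$ and $a,b\in E$. We write $V(G)$ for the entities occurring in $G$, and $G-e$ for $G\setminus\{e\}$.

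\begin{definition}[Query Type]
A \emph{query type} with $k$ slots assigns a value $q(G,t)\in\{0,1\}$ to every KG $G$ and every $k$-tuple $t$ of distinct entities, so that $q(\pi G,\pi t)=q(G,t)$ for every permutation $\pi$ of $E$. It is \emph{connected} if $q(G\cup G',t)=q(G,t)$ whenever $G'$ shares no entity with $G$ or $t$.
\end{definition}

The tuple lists the anchor entities and a candidate answer. A tuple with repeated entries can be treated as belonging to a type with fewer slots. Invariance is the usual genericity condition for database queries: names of entities carry no meaning. Connectedness says that unrelated components of the KG do not affect an answer. All the benchmark queries we discuss have both properties.

\begin{definition}[Tame Query Type]
A \emph{conjunctive query with inequalities} has the form $\exists y_1\cdots\exists y_p\,\varphi$. Here $\varphi$ is a conjunction of atoms $r(u,v)$ and inequalities $u\ne v$, whose arguments are slots or quantified variables. A query type is \emph{tame} if it is equivalent to a finite Boolean combination of such queries.
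\end{definition}

We now describe evaluation. Let $\Gr\subseteq\Gf$ be the training graph and the closed-world graph. The observed graph $\Gt$ contains $\Gr$, and it contains each other fact of $\Gf$ independently with probability $\alpha=1-\beta$. The number $\beta\in(0,1)$ is the \emph{sparsity}.

\begin{definition}[Benchmark]
A \emph{benchmark} for $q$ consists of $\Gr\subseteq\Gf$ and $n$ test queries. For each of two models, test query $i$ has a score $F_i(G)\in[0,1]$, computed from the answers of $q$ when a KG $G$ is taken as the ground truth. The metric of a model, and the \emph{gap} between models $\mA$ and $\mB$, are
\[
\M(G)=\frac1n\sum_{i=1}^nF_i(G),\qquad \Gamma(G)=\M^{\mA}(G)-\M^{\mB}(G).
\]
Consider the scores as functions of $G$ in the range $\Gr\subseteq G\subseteq\Gf$. The benchmark has \emph{width} $N$ if the scores of each test query are determined by the values of $q$ on some $N$ tuples. It has \emph{overlap} $\Delta\ge1$ if each fact affects the scores of at most $\Delta$ test queries.
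\end{definition}

The evaluator sees $\Gr$, $\Gt$ and the score functions. It sees neither $\Gf$ nor the $N$ tuples. The benchmark is fixed before $\Gt$ is drawn, and nothing is assumed about how the models rank entities. The ratio $n/\Delta$ is the effective number of test queries; repeating a test query does not increase it. Two kinds of benchmark are of particular interest.

\begin{itemize}[leftmargin=20pt]
\item \emph{Ranking benchmarks.} The score is the filtered MRR, Hits@K or another rank metric of one test query, and it is $0$ if there are no test answers. The width is at most the largest number of entities whose status as an answer to one test query can vary. Without negation, this is the largest number of full test answers, the parameter $N$ of \citet{yang}.
\item \emph{Prediction benchmarks.} Here $\Gr=\emptyset$ and each model predicts $n$ tuples, so that $F_i^{\mA}(G)=q(G,t_i)$ and $F_i^{\mB}(G)=q(G,t_i')$. The better model is the one that recovers more true answers, and the width is $2$. Such a benchmark is \emph{separated} if $\Gf$ is a union of $2n$ pieces, one for each tuple, and different pieces, with their tuples, share no entity. For connected $q$ it then has overlap $1$.
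\end{itemize}

\begin{definition}[Evaluability]
A query type is \emph{evaluable at sparsity $\beta$} if for all $N$ and $\varepsilon>0$ there are a number $n_0$ and a randomized rule with the following property. On every benchmark of width $N$ with $n/\Delta\ge n_0$ and $|\Gamma(\Gf)|\ge\varepsilon$, the rule outputs the sign of $\Gamma(\Gf)$ with probability at least $2/3$.
\end{definition}

The number $n_0$ may not depend on the KG. Our question is:
\begin{quote}
\emph{For which query types can the closed-world order of two models be recovered from the open-world test graph?}
\end{quote}

\section{Theoretical analysis on evaluability}
\label{sec:theory}

The answer is the following theorem. We deduce it from the results of the next three subsections, which are proved in Appendix~\ref{app:proof}.

\begin{theorem}[Dichotomy]
\label{thm:main}
Let $q$ be a connected query type and let $0<\beta<1$. Then $q$ is evaluable at sparsity $\beta$ if and only if $q$ is tame.
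\end{theorem}

In particular, evaluability does not depend on the sparsity. A type that can be evaluated when one percent of the facts are missing can also be evaluated when ninety-nine percent are.

\subsection{Pivots and certificates}

\begin{definition}[Pivot and Certificate]
A fact $e\in G$ is a \emph{pivot} of $(G,t)$ if $q(G-e,t)\ne q(G,t)$. A set $D\subseteq G$ is a \emph{certificate} of $(G,t)$ if $q(H,t)=q(G,t)$ whenever $D\subseteq H\subseteq G$.
\end{definition}

Many pivots will make evaluation hard, and small certificates will make it easy. Every pivot lies in every certificate. The pivots need not form a certificate, however: an answer with two disjoint supporting paths has no pivot at all. The next theorem shows that no query type lies between the hard and the easy case.

\begin{theorem}[Preservation Theorem]
\label{thm:pres}
For any query type $q$, connected or not, the following are equivalent.
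\begin{enumerate}[label=(\alph*)]
\item There is an $s$ such that every $(G,t)$ has at most $s$ pivots.
\item There is a $\kappa$ such that every $(G,t)$ has a certificate with at most $\kappa$ facts.
\item $q$ is tame.
\end{enumerate}
\end{theorem}

For monotone queries this is easy, because every fact of a minimal satisfying graph is a pivot. The difficulty lies in negation. Our proof of (a)$\Rightarrow$(b) first shows that only boundedly many disjoint sets of facts can each change the answer when deleted. This allows us to remove the entities that carry rare local patterns while keeping a given pivot. In the remaining graph every small pattern has many copies. A pivot outside a bounded set of entities can then be given many symmetric images, which contradicts (a). For (b)$\Rightarrow$(c), a sunflower argument shows that the answer can change only boundedly often as facts are added.

When the number of pivots is unbounded, it cannot always grow slowly.

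\begin{lemma}[Growth of Pivots]
\label{lem:growth}
If $q$ is not tame, then for infinitely many $m$ there is a pair $(H,t)$ with exactly $m$ pivots and $|H|\le m^2$.
\end{lemma}

\subsection{Correction by extrapolation}

For $0<\rho\le1$, let $\Gt^{\rho}$ be obtained from $\Gt$ by keeping $\Gr$ and keeping each other fact independently with probability $\rho$. This simulates a test graph with observation rate $\rho\alpha$. The evaluator can thus measure the metric at any rate up to $\alpha$, and wants its value at rate $1$.

\begin{theorem}[Recovery of the Closed-World Metric]
\label{thm:upper}
Suppose that $q$ has certificates of size at most $\kappa$. There are $C>1$ and $\lambda\in(0,1)$, depending only on $\alpha$ and $N\kappa$, such that the following holds. For each $d\ge1$ there are rates $\rho_0,\dots,\rho_d\in(0,1]$ and real weights $c_0,\dots,c_d$, depending only on $d$, $\alpha$ and $N\kappa$, for which
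\begin{equation}
\label{eq:est}
\widehat\M=\sum_{j=0}^dc_j\,\M(\Gt^{\rho_j})
\end{equation}
satisfies, on every benchmark of width $N$ and overlap $\Delta$,
\[
\bigl|\E\widehat\M-\M(\Gf)\bigr|\le C\lambda^d,\qquad \Var\widehat\M\le C^d\,\frac{\Delta}{n}.
\]
\end{theorem}

Take $d=O(\log(1/\varepsilon))$. By Chebyshev's inequality, the metrics of both models are then recovered within $\varepsilon/3$, with probability at least $2/3$, once $n/\Delta$ exceeds a polynomial in $1/\varepsilon$. The degree of the polynomial depends on $\alpha$ and $N\kappa$, and we have not optimized it. It does not depend on the number of entities, on their degrees, or on the number of paths that support an answer. The procedure consists of $d+1$ runs of the ordinary evaluation routine.

The theorem also covers known, fact-dependent observation probabilities $\alpha_e\ge\alpha$. One first keeps each observed test fact with probability $\alpha/\alpha_e$, which makes the rate uniform.

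\subsection{Impossibility due to many pivots}

\begin{theorem}[Lower Bound on the Number of Test Queries]
\label{thm:lower}
Let $q$ be connected, let $(H,t)$ have $m$ pivots, and put $d=\lfloor(\beta m)^{1/3}/9\rfloor$. Suppose that $1000\le n\le2^{d-2}$. Then every rule errs with probability greater than $1/3$ on some separated prediction benchmark with $n$ test queries, $|\Gamma(\Gf)|\ge1/10$, and at most $|H|$ facts in each piece.
\end{theorem}

Combining this with Lemma~\ref{lem:growth}, with $S=m^2$, gives a gap between the two sides of the dichotomy.

\begin{corollary}[Constant or Stretched Exponential]
\label{cor:gap}
Let $q$ be connected and not tame. For infinitely many $S$, ordering two models whose closed-world gap is at least $1/10$ requires $\exp(\Omega(\beta^{1/3}S^{1/6}))$ test queries, even when every component of the KG has at most $S$ facts.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
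A tame type has bounded certificates by Theorem~\ref{thm:pres}. It is then evaluable by Theorem~\ref{thm:upper}, using the sign of $\widehat\M^{\mA}-\widehat\M^{\mB}$. Any other type has unboundedly many pivots by Theorem~\ref{thm:pres}. Theorem~\ref{thm:lower} then shows that no $n_0$ works for $N=2$ and $\varepsilon=1/10$.
\end{proof}

The proof also shows that extrapolation is a complete method: if any rule evaluates a connected query type, then the estimator~\eqref{eq:est} does.

\section{Relationship between consistency and known sparsity}

Current practice compares the uncorrected metrics on $\Gt$, and this does not require knowing $\beta$. The estimator~\eqref{eq:est} does require it. We show that both the correction and the knowledge of $\beta$ are necessary, except for the simplest queries. Call $q$ \emph{elementary} if $q$ or $1-q$ is equivalent to a conjunction of atoms without quantified variables.

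\begin{theorem}[Consistency without Correction]
\label{thm:naive}
Let $q$ be a connected, non-constant query type.
\begin{enumerate}[label=(\roman*)]
\item If $q$ is elementary with $j$ distinct atoms, then $\E\,\Gamma(\Gt)=\alpha^j\,\Gamma(\Gf)$ and $\Var\Gamma(\Gt)\le\Delta/n$ on every prediction benchmark.
\item If $q$ is not elementary, then for every $\beta$ there are an $\varepsilon>0$ and separated prediction benchmarks with $n\to\infty$ such that $\Gamma(\Gf)=-\varepsilon$ and $P(\Gamma(\Gt)\ge\varepsilon)\to1$.
\item If $q$ is not elementary and $\beta_1\ne\beta_2$, then for $N=2$ and some $\varepsilon>0$, no single rule meets the definition of evaluability at both sparsities.
\end{enumerate}
\end{theorem}

Query types therefore fall into three groups. For elementary types, the reported numbers of correct predictions order the models correctly in expectation. For the other tame types the reported order can be wrong, and it can be repaired when the sparsity is known. For the remaining types it cannot be repaired. Part (i) concerns prediction benchmarks only; filtered rank metrics are distorted even for one-hop queries \citep{yang}.

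\section{Application to benchmark queries}

For most queries in use, tameness can be read off the formula.

\begin{corollary}[Position of Negation]
\label{cor:syntax}
Let $q=\exists y_1\cdots\exists y_p\,(L_1\wedge\dots\wedge L_\ell)$, where the $L_i$ are atoms or negated atoms with distinct relations, and each $y_j$ occurs in some unnegated atom. Then $q$ is tame if and only if no negated atom contains a quantified variable. If one does, then for every $m$ there is a pair $(H,t)$ with at least $m$ pivots and $|H|\le\ell m$.
\end{corollary}

For connected queries of this form that are not tame, Theorem~\ref{thm:lower} gives the stronger bound $\exp(\Omega((\beta S)^{1/3}))$ for all large $S$. Table~\ref{tab:types} classifies the fourteen types of \citet{betae}. With anchors $a,b$ and candidate answer $c$, the three types that combine negation with projection are
\begin{align*}
\texttt{pin}:&\quad \bigl(\exists y\ r_1(a,y)\wedge r_2(y,c)\bigr)\wedge\neg r_3(b,c),\\
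\texttt{pni}:&\quad \neg\bigl(\exists y\ r_1(a,y)\wedge r_2(y,c)\bigr)\wedge r_3(b,c),\\
\texttt{inp}:&\quad \exists y\ r_1(a,y)\wedge\neg r_2(b,y)\wedge r_3(y,c).
\end{align*}
The first two are tame as written, and the third is not. \citet{yin} distinguish this \texttt{pni} from its existential reading $\exists y\ r_1(a,y)\wedge\neg r_2(y,c)\wedge r_3(b,c)$. The two readings lie on opposite sides of the dichotomy.

\begin{table}[h]
\centering
\caption{The BetaE query types, with distinct relations in each query.}
\label{tab:types}
\begin{tabular}{lll}
\toprule
class & query types & open-world evaluation\\
\midrule
elementary & \texttt{1p 2i 3i} & possible\\
other tame & \texttt{2p 3p ip pi 2u up 2in 3in pin pni} & possible; needs $\beta$ even for precision\\
not tame & \texttt{inp} & impossible in the worst case\\
\bottomrule
\end{tabular}
\end{table}

Replacing MRR by a metric that is less focused on the top ranks does not help for \texttt{inp}.

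\begin{corollary}[Every Rank Metric Is Affected]
\label{cor:rank}
Let $h:\{1,2,\dots\}\to[0,1]$ satisfy $h(1)>h(j)$ for some $j$. For every $m$ and every $n$ in the range of Theorem~\ref{thm:lower}, each rule errs with probability greater than $1/3$ on some ranking benchmark for \texttt{inp} with the filtered metric defined by $h$. The benchmark has $n$ test queries, overlap $1$, at most two answers and $6m$ facts per test query, and $|\Gamma(\Gf)|\ge(h(1)-h(j))/10$.
\end{corollary}

The dichotomy applies equally to recursion and counting. Over the relations of the family tree KG of \citet{yang}, ``has exactly two children'' is tame. ``Is an ancestor of'' is not, since a path of $m$ parent facts has $m$ pivots. Neither is ``has more sons than daughters'', since $m+1$ sons and $m$ daughters give $m+1$ pivots.

\section{Conclusion and future work}

We have characterized the query types for which the open-world problem can be solved when facts are missing at random. They are the Boolean combinations of conjunctive queries with inequalities. Subsampling and extrapolation work for all of them, and no method works for any other type.

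Several questions remain. Our lower bounds hold in the worst case over KGs. They do not show that a particular dataset is hard, and prior knowledge such as closure under rules may help. Our upper bound has constants that grow with the width, and hub facts can make the overlap large; we have not tested the estimator on data. We do not know whether the exponent $1/6$ in Corollary~\ref{cor:gap} can always be raised to $1/3$, or whether $\kappa$ in Theorem~\ref{thm:pres} can be taken polynomial in $s$.

\appendix
\section{Appendix}
\subsection{Proof}
\label{app:proof}

Any two $k$-tuples of distinct entities are related by a permutation. We therefore fix one tuple $t$ and write $f(H)=q(H,t)$. The function $f$ is invariant under all permutations that fix the entries of $t$. Pivots of any other Boolean function on KGs are defined as for $f$.

\subsubsection{Theorem~\ref{thm:pres}: bounded pivots imply bounded certificates}

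Assume that $f$ has at most $s\ge1$ pivots at every KG. In this proof, ``bounded'' means bounded in terms of $s$, $k$ and $|R|$.

\begin{lemma}[Shrinking]
\label{lem:shrink}
Let each of $f_1,\dots,f_p$ have at most $s$ pivots at every KG, and let $U\subseteq H$. Then there is an $H'$ with $U\subseteq H'\subseteq H$, $|H'\setminus U|\le ps$, and $f_i(H')=f_i(H)$ for all $i$.
\end{lemma}

\begin{proof}
If the current KG has more than $ps$ facts outside $U$, one of them is a pivot of no $f_i$. Delete it and repeat.
\end{proof}

For a fixed set $B$ of facts, the function $X\mapsto f(X\setminus B)$ also has at most $s$ pivots everywhere. So Lemma~\ref{lem:shrink} applies to these functions.

Call $B\subseteq H$ \emph{sensitive at $H$} if $f(H\setminus B)\ne f(H)$. The first step of the next proof is an induction on block size in the spirit of \citet{kenyon}, using deletions only.

\begin{lemma}[Few Sensitive Blocks]
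\label{lem:blocks}
Let $B_1,\dots,B_m$ be sensitive at $H$, and suppose that each fact lies in $B_i$ for at most two indices $i$. Then $m\le m_0:=2(8s+1)(s+1)^{16s}$.
\end{lemma}

\begin{proof}
\emph{Small disjoint blocks.} Let $b_\ell$ be the supremum, over all KGs, of the number of pairwise disjoint sensitive sets of size at most $\ell$. Then $b_0=0$. We claim that
\begin{equation}
\label{eq:rec}
b_\ell\le s+(s+1)^2b_{\ell-1}.
\end{equation}
Suppose that $X_1,\dots,X_u$ are disjoint, have size at most $\ell$, and are sensitive at a KG $G$, with $u>s+(s+1)^2b_{\ell-1}$. Pick $e_i\in X_i$ and put $X_i'=X_i-e_i$. Draw distinct indices $i_0,\dots,i_s$ uniformly at random, and let $G^*=G\setminus(X'_{i_0}\cup\dots\cup X'_{i_s})$.

Delete these $s+1$ sets from $G$ one at a time. At each step the next index is uniform among at least $u-s$ unused indices. The unused sets $X_i'$ are disjoint subsets of the current KG of size at most $\ell-1$, so at most $b_{\ell-1}$ of them are sensitive. Hence
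\[
P\bigl(f(G^*)\ne f(G)\bigr)\le\frac{(s+1)b_{\ell-1}}{u-s}.
\]
For each $j$, condition on $i_j$ and delete the other $s$ sets from $G\setminus X_{i_j}$. The same argument gives
\[
P\bigl(f(G^*-e_{i_j})\ne f(G\setminus X_{i_j})\bigr)\le\frac{s\,b_{\ell-1}}{u-s}.
\]
These $s+2$ bounds sum to $(s+1)^2b_{\ell-1}/(u-s)<1$. So for some outcome none of the events occurs. Then $e_{i_0},\dots,e_{i_s}$ are $s+1$ pivots of $G^*$, a contradiction. This proves~\eqref{eq:rec}, and by induction $b_\ell\le(s+1)^{2\ell}-1$.

\emph{General blocks.} Apply Lemma~\ref{lem:shrink}, with $U=\emptyset$, to $f$ and the $m$ functions $X\mapsto f(X\setminus B_i)$. We get $H'\subseteq H$ with $|H'|\le(m+1)s\le2ms$, at which every $B_i\cap H'$ is sensitive. The sizes of these sets sum to at most $4ms$, so at least $m/2$ of them have size at most $8s$. Each such set meets at most $8s$ others. A greedy choice gives at least $m/(2(8s+1))$ disjoint ones. This number is at most $b_{8s}$, and the lemma follows.
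\end{proof}

We now use symmetry. Let $W$ be a finite set of entities that contains the entries of $t$. Call the entities not in $W$ \emph{outer}.
\begin{itemize}[leftmargin=20pt]
\item A \emph{petal} of $H$ is a nonempty set of at most $2s+1$ facts of $H$, each of which contains an outer entity. A petal has at most $4s+2$ outer entities.
\item Two petals have the same \emph{shape} if a permutation fixing $W$ pointwise maps one onto the other. The number of shapes is at most $\tau=(1+|R|(|W|+4s+2)^2)^{2s+1}$.
\item Two sets of facts are \emph{apart} if they share no outer entity.
\item $H$ is \emph{$W$-rich} if it has a family $\mathcal P$ of pairwise apart petals that contains $5s+2$ petals of every shape occurring in $H$. We call $\mathcal P$ a \emph{witness}.
\end{itemize}

\begin{lemma}[Pivots of a Rich Graph]
\label{lem:rich}
If $H$ is $W$-rich, then no pivot of $H$ contains an outer entity.
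\end{lemma}

\begin{proof}
Suppose that a pivot $e$ contains an outer entity. We apply Lemma~\ref{lem:shrink} twice to the two functions $f$ and $X\mapsto f(X-e)$. Both times we keep $e$, so it remains a pivot.

Let $U$ be the union of a witness $\mathcal P$. Shrinking $H$ while keeping $U\cup\{e\}$ gives
\[
H_1=U\cup Z_1,\qquad e\in Z_1,\quad|Z_1|\le2s+1.
\]
Discard from $\mathcal P$ the petals that are not apart from $Z_1$. There are at most $4s+2$ of them, because each outer entity lies in at most one petal of $\mathcal P$. Let $U'$ be the union of the remaining petals. Then $H_1\setminus U'$ is apart from $U'$, and it contains $e$. Shrinking $H_1$ while keeping $U'\cup\{e\}$ gives
\[
H_2=U'\cup Z_2,\qquad e\in Z_2\subseteq H_1\setminus U',\quad|Z_2|\le2s+1.
\]

Let $P$ consist of the facts of $Z_2$ that contain an outer entity. It is a petal of $H$, it contains $e$, and it is apart from $U'$. At least $(5s+2)-(4s+2)=s$ of the remaining petals have the shape of $P$. Call them $P_1,\dots,P_s$.

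For each $i$, take a permutation $\pi_i$ that fixes $W$ pointwise and maps $P$ onto $P_i$. Let $\sigma_i$ act as $\pi_i$ on the outer entities of $P$, as $\pi_i^{-1}$ on those of $P_i$, and as the identity elsewhere. Then $\sigma_i$ exchanges $P$ and $P_i$, and it fixes $t$ and every other fact of $H_2$. By invariance, $\sigma_ie\in P_i$ is a pivot of $H_2$. Petals that are apart have no fact in common, so $e,\sigma_1e,\dots,\sigma_se$ are $s+1$ distinct pivots. This is a contradiction.
\end{proof}

For a set $L$ of entities, let $H\ominus L$ be the set of facts of $H$ that contain no entity of $L$.

\begin{lemma}[Cleaning]
\label{lem:clean}
For every $H$ and $W$ there is a set $L$ of outer entities such that $H\ominus L$ is $W$-rich. The sizes of $L$ and of a witness are bounded in terms of $|W|$, $s$ and $|R|$.
\end{lemma}

\begin{proof}
Put $M=(4s+2)(5s+2)\tau$. Suppose that some shape occurs in the current KG but does not have $M$ pairwise apart occurrences. Take a maximal family of pairwise apart occurrences. Add its outer entities to $L$, and delete the facts that contain them. By maximality the shape no longer occurs, and further deletions cannot bring it back. The process therefore stops after at most $\tau$ rounds, with $|L|\le(4s+2)M\tau$.

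Every shape that occurs in $H\ominus L$ now has $M$ pairwise apart occurrences there. Choose $5s+2$ petals of each such shape, one at a time. Before each choice, the petals already chosen use fewer than $M$ outer entities. Each of these entities rules out at most one of the $M$ occurrences. So there is always an occurrence apart from all earlier choices.
\end{proof}

\begin{proof}[Proof of (a)$\Rightarrow$(b)]
Fix $H$, and let $W_0$ be the set of entries of $t$. For $j=0,\dots,2m_0$, apply Lemma~\ref{lem:clean} to the original $H$ and to $W_j$. This gives a set $L_j$ and a witness $\mathcal P_j$, and we put $W_{j+1}=W_j\cup L_j$. The sets $L_j$ are pairwise disjoint, and $W^*=W_{2m_0+1}$ has bounded size.

Let $D$ consist of the facts of $H$ whose entities all lie in $W^*$, together with the facts in the petals of all the $\mathcal P_j$. The size of $D$ is bounded. We claim that no $H'$ with $D\subseteq H'\subseteq H$ has a pivot outside $D$. It then follows, by deleting facts one at a time, that $D$ is a certificate of $H$.

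Suppose that $e\in H'\setminus D$ is a pivot of $H'$. Let $B_j$ be the set of facts of $H'$ that contain an entity of $L_j$. A fact has at most two entities, so it lies in at most two of the $B_j$. Apply Lemma~\ref{lem:blocks} at $H'$ to the sets $B_j$, and at $H'-e$ to the sets $B_j-e$. In each case at most $m_0$ of the sets are sensitive. Among the $2m_0+1$ indices there is therefore one with
\[
f(H'\setminus B_j)=f(H')\ne f(H'-e)=f\bigl((H'-e)\setminus B_j\bigr).
\]
It follows that $e\notin B_j$, and that $e$ is a pivot of $H'\setminus B_j=H'\ominus L_j$.

This KG is contained in $H\ominus L_j$, so it has no shape over $W_j$ that $H\ominus L_j$ lacks. It also contains all the petals of $\mathcal P_j$, because they lie in $D$ and avoid $L_j$. Hence it is $W_j$-rich. By Lemma~\ref{lem:rich}, all entities of $e$ lie in $W_j\subseteq W^*$. Thus $e\in D$, a contradiction.
\end{proof}

\subsubsection{Theorem~\ref{thm:pres}: the remaining implications}

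We use the sunflower lemma \citep{erdos} in the following form. For all $v$ and $p$, every sufficiently long sequence of sets of size at most $v$ has a subsequence of length $p$ whose pairwise intersections are all equal. Repetitions are allowed, since $p$ copies of one set form such a subsequence.

\begin{lemma}[Bounded Alternation]
\label{lem:alt}
Suppose that $f$ has certificates of size at most $\kappa$. Then the number of times that $f$ changes value along an increasing chain of KGs is bounded in terms of $\kappa$, $k$ and $|R|$.
\end{lemma}

\begin{proof}
Consider a chain $H_1\subseteq H_1'\subseteq H_2\subseteq H_2'\subseteq\dots\subseteq H_m'$ with $f(H_i)=0$ and $f(H_i')=1$. Let $D_i$ and $D_i'$ be certificates of $H_i$ and $H_i'$ of size at most $\kappa$. For $i<j$ we have $D_j'\subseteq D_i\cup D_j'\subseteq H_j'$ and $D_j\subseteq D_j\cup D_i'\subseteq H_j$. Therefore
\begin{equation}
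\label{eq:order}
f(D_i\cup D_j')=1,\qquad f(D_j\cup D_i')=0\qquad(i<j).
\end{equation}
Let $V_i$ be $V(D_i\cup D_i')$ together with the entries of $t$, so that $|V_i|\le4\kappa+k$. If $m$ is large, the sunflower lemma gives many indices whose sets $V_i$ have the same pairwise intersection $Y$. The set $Y$ contains the entries of $t$, and $|Y|\le4\kappa+k$.

Up to permutations fixing $Y$ pointwise, the number of possible pairs $(D_i,D_i')$ is bounded in terms of $\kappa$, $k$ and $|R|$. So if $m$ exceeds a bound depending only on these numbers, two of the chosen indices $i<j$ have pairs related by such a permutation $\pi$. It maps $V_i\setminus Y$ onto the disjoint set $V_j\setminus Y$. Let $\sigma$ act as $\pi$ on the first set, as $\pi^{-1}$ on the second, and as the identity elsewhere. Then $\sigma$ fixes $t$ and maps $D_i\cup D_j'$ onto $D_j\cup D_i'$. This contradicts~\eqref{eq:order}.
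\end{proof}

\begin{proof}[Proof of (b)$\Rightarrow$(c)]
We use the classical decomposition of a function by its number of alternations. Let $a(H)$ be the largest $j$ for which there is a chain
\[
\emptyset=H_0\subseteq H_1\subseteq\dots\subseteq H_j\subseteq H,\qquad f(H_i)\ne f(H_{i-1})\quad(1\le i\le j).
\]
The function $a$ is monotone and invariant, and it is bounded by Lemma~\ref{lem:alt}. A longest chain has $f(H_j)=f(H)$, since otherwise $H$ could be appended. Hence $f(H)\equiv f(\emptyset)+a(H)\pmod2$. So $f$ is a Boolean combination of finitely many conditions $a(H)\ge j$.

Suppose that $a(H)\ge j$. Take a chain as above, and certificates $D_i$ of $H_i$ of size at most $\kappa$. The set $D_1\cup\dots\cup D_i$ lies between $D_i$ and $H_i$, so these unions also form an alternating chain. Consequently $a(H)\ge j$ holds exactly when $H$ contains a set $X$ with $|X|\le j\kappa$ and $a(X)\ge j$.

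Up to permutations fixing $t$, there are finitely many such $X$. The statement that $H$ contains an image of $X$ under such a permutation is a conjunctive query with inequalities. Indeed, use one quantified variable for each entity of $X$ outside $t$, list the facts of $X$, and require all variables and slots to be distinct. Each condition $a(H)\ge j$ is a finite disjunction of such queries, so $q$ is tame.
\end{proof}

\begin{proof}[Proof of (c)$\Rightarrow$(a)]
For each conjunctive query in the Boolean combination that is true on $(G,t)$, fix one satisfying assignment. Deleting a fact used by none of these assignments leaves the true conjunctive queries true and the false ones false. So the number of pivots is at most the total number of atoms.
\end{proof}

\subsubsection{Lemma~\ref{lem:growth}}

\begin{proof}
By Theorem~\ref{thm:pres}, the number of pivots is unbounded. Given $u\ge1$, let $H$ have the fewest facts among the KGs with at least $u$ pivots. Let $m\ge u$ be its number of pivots, and choose $u$ of them, $e_1,\dots,e_u$.

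Suppose that some $e\in H$ is a pivot neither of $H$ nor of any $H-e_i$. Then
\[
f(H-e)=f(H)\ne f(H-e_i)=f(H-e-e_i)
\]
for every $i$. So $H-e$ has at least $u$ pivots, contrary to minimality. Each $H-e_i$ has at most $u-1$ pivots, again by minimality. Therefore $|H|\le m+u(u-1)\le m^2$. Since $u$ was arbitrary, infinitely many $m$ arise.
\end{proof}

\subsubsection{Theorem~\ref{thm:upper}}

\begin{proof}
We may assume that $N\kappa\ge1$. Put $\gamma=1/(3N\kappa)$.

\emph{A bound in the complex plane.} Let $F$ be one score. For $\Gr\subseteq X\subseteq H\subseteq\Gf$, define the polynomial
\[
P_{X,H}(z)=\sum_{X\subseteq G\subseteq H}z^{|G\setminus X|}(1-z)^{|H\setminus G|}F(G).
\]
For $z\in[0,1]$, it is the expected score when $X$ is kept and each fact of $H\setminus X$ is kept with probability $z$. We show by induction on $|H\setminus X|$ that
\begin{equation}
\label{eq:disc}
|P_{X,H}(z)|\le3\qquad\text{for }|z-1|\le\gamma.
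\end{equation}
Take a certificate of $H$ of size at most $\kappa$ for each of the $N$ tuples that determine $F$. Let $e_1,\dots,e_p$ be the facts of these certificates that are not in $X$, so that $p\le N\kappa$. If all of them are kept, the score is $F(H)$. Splitting according to the first one that is deleted gives the polynomial identity
\[
P_{X,H}(z)=z^pF(H)+\sum_{i=1}^pz^{i-1}(1-z)\,P_{X\cup\{e_1,\dots,e_{i-1}\},\,H-e_i}(z).
\]
If $p=0$, which includes the base case, then~\eqref{eq:disc} is immediate. Otherwise, since $(1+\gamma)^p\le\exp(1/3)<3/2$, the induction hypothesis gives
\[
|P_{X,H}(z)|\le(1+\gamma)^p+3\bigl((1+\gamma)^p-1\bigr)\le3.
\]

Let $H_\rho$ contain $\Gr$, and each other fact of $\Gf$ independently with probability $\rho$. Then $P_{\Gr,\Gf}(\rho z)=\E\,P_{\Gr,H_\rho}(z)$. This holds for $z\in[0,1]$ because two rounds of subsampling compose, and hence for all complex $z$. Let $\Phi$ be the average of $P_{\Gr,\Gf}$ over the $n$ scores of a model. By~\eqref{eq:disc}, $|\Phi|\le3$ on
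\[
\Omega=\bigcup_{0<\rho\le1}\{z\in\mathbb C:|z-\rho|<\rho\gamma\}.
\]
Moreover $\Phi(1)=\M(\Gf)$ and $\Phi(\rho\alpha)=\E\,\M(\Gt^\rho)$.

\emph{Rates and weights.} The set $\Omega$ is bounded, open, convex and symmetric about the real axis, and $\Omega\cap\mathbb R=(0,1+\gamma)$. Let $\psi$ be the conformal map from the unit disc onto $\Omega$ with $\psi(0)=\alpha$ and $\psi'(0)>0$. By uniqueness it commutes with complex conjugation. It therefore maps $(-1,1)$ increasingly onto $(0,1+\gamma)$. Put $x_*=\psi^{-1}(1)\in(0,1)$ and $\eta=(1-x_*)/4$. For $j=0,\dots,d$, define
\[
x_j=-\frac{j\eta}{d},\qquad\rho_j=\frac{\psi(x_j)}{\alpha}\in(0,1],\qquad c_j=\prod_{i\ne j}\frac{x_*-x_i}{x_j-x_i}.
\]

\emph{Bias.} The function $g=\Phi\circ\psi$ is analytic and bounded by $3$ on the unit disc. We have $g(x_*)=\M(\Gf)$ and $\E\widehat\M=\sum_jc_jg(x_j)$. For $u<1$ close to $1$, Hermite's formula for the interpolation error gives
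\[
g(x_*)-\sum_{j=0}^dc_jg(x_j)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=u}\frac{g(\zeta)}{\zeta-x_*}\prod_{j=0}^d\frac{x_*-x_j}{\zeta-x_j}\,\mathrm d\zeta.
\]
Letting $u\to1$, the bias is at most $3\lambda^{d+1}/(1-x_*)$, where
\[
\lambda=\frac{x_*+\eta}{1-\eta}=\frac{1+3x_*}{3+x_*}<1.
\]

\emph{Variance.} Since $|x_*-x_i|\le1$,
\[
\sum_{j=0}^d|c_j|\le\sum_{j=0}^d\frac{(d/\eta)^d}{j!\,(d-j)!}=\frac{(2d/\eta)^d}{d!}\le(6/\eta)^d.
\]
For fixed $j$, the scores $F_i(\Gt^{\rho_j})$ are functions of independent bits, one for each fact of $\Gf\setminus\Gr$. Expand them in the orthonormal product basis. Each non-constant basis function occurs in at most $\Delta$ of the $n$ expansions. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:var}
\Var\Bigl(\sum_iF_i\Bigr)\le\Delta\sum_i\Var F_i.
\end{equation}
Hence $\Var\M(\Gt^{\rho_j})\le\Delta/n$. The triangle inequality for standard deviations gives $\Var\widehat\M\le(6/\eta)^{2d}\Delta/n$. Both claims hold with $C=(6/\eta)^2$.
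\end{proof}

\subsubsection{Theorem~\ref{thm:lower}}

\begin{proof}
Let $\Pi$ be the set of the $m$ pivots. For $\theta\in[0,1]$, obtain $H^\theta$ from $H$ by deleting each fact of $\Pi$ independently with probability $\theta$. Put $g(\theta)=\E f(H^\theta)$ and $\delta=8d^2/m$. The hypothesis on $n$ forces $d\ge1$, and then $1/m\le\delta\le1$.

\emph{Two priors.} At $\theta=1/m$, exactly one pivot is deleted with probability $(1-1/m)^{m-1}\ge\exp(-1)>0.36$. Since $g(0)\in\{0,1\}$, it follows that $|g(0)-g(1/m)|>0.36$.

Suppose that a polynomial $p$ of degree at most $d$ is within $0.1$ of $g$ on $[0,\delta]$. Then $|p-1/2|\le0.6$ there, and Markov's inequality for polynomials gives $|p'|\le1.2d^2/\delta=0.15m$. This implies $|g(0)-g(1/m)|\le0.35$, a contradiction.

By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,\delta]$ of norm $1$ that annihilates these polynomials and has $\int g\,\mathrm d\nu\ge0.1$. The measures $\mu_1=2\nu^+$ and $\mu_0=2\nu^-$ are probability measures. Their moments agree up to order $d$, and
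\begin{equation}
\label{eq:sep}
\int g\,\mathrm d\mu_1-\int g\,\mathrm d\mu_0\ge\frac15.
\end{equation}

\emph{The observations are close.} Let $Q_\theta$ be the law of the observed part of $H^\theta$. Under $Q_\theta$, each pivot is present with probability $\alpha(1-\theta)$ and each other fact with probability $\alpha$, independently. For $e\in\Pi$, let $\xi_e=-1$ if $e$ is present and $\xi_e=\alpha/\beta$ otherwise. Then
\[
\frac{\mathrm dQ_\theta}{\mathrm dQ_0}=\prod_{e\in\Pi}(1+\theta\xi_e)=\sum_{J\subseteq\Pi}\theta^{|J|}\prod_{e\in J}\xi_e.
\]
Under $Q_0$ the $\xi_e$ are independent, with mean $0$ and variance $\alpha/\beta$. So the products over different sets $J$ are orthogonal.

Put $\overline Q_i=\int Q_\theta\,\mathrm d\mu_i(\theta)$. In the difference of their densities, the terms with $|J|\le d$ cancel. The other coefficients are at most $\delta^{|J|}$ in absolute value. We bound the $L^1(Q_0)$ norm by the $L^2(Q_0)$ norm, and use $\binom mj\le(2.72\,m/d)^j$ for $j>d$:
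\[
4\,\mathrm{TV}(\overline Q_1,\overline Q_0)^2\le\sum_{j>d}\binom mj\Bigl(\frac{\alpha\delta^2}{\beta}\Bigr)^j\le\sum_{j>d}\Bigl(\frac{2.72\cdot64\,d^3}{\beta m}\Bigr)^j\le\sum_{j>d}4^{-j}\le4^{-d}.
\]
The third inequality uses $d^3\le\beta m/729$. Hence $\mathrm{TV}(\overline Q_1,\overline Q_0)\le2^{-d-1}$.

\emph{Two random benchmarks.} Fix $2n$ copies of $(H,t)$ on disjoint sets of entities. Model $\mA$ predicts the tuples of the first $n$ copies, and model $\mB$ those of the others. Form $\Gf$ by replacing each copy, independently, by $H^\theta$ with its own random $\theta$. In the first experiment, $\theta\sim\mu_1$ for the copies of $\mA$ and $\theta\sim\mu_0$ for those of $\mB$. In the second experiment the priors are exchanged. The laws of $\Gt$ in the two experiments are at total variation distance at most $n2^{-d}\le1/4$.

By connectedness, the value of each tuple is determined by its own piece. By~\eqref{eq:sep}, the mean of $\Gamma(\Gf)$ is at least $1/5$ in the first experiment and at most $-1/5$ in the second. Its variance is at most $1/(2n)$. So in each experiment it is within $1/10$ of its mean with probability at least $1-50/n\ge19/20$.

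Suppose that a rule were correct with probability at least $2/3$ on all benchmarks in the statement. It would choose $\mA$ with probability at least $19/30$ in the first experiment, and at most $11/30$ in the second. The difference exceeds $1/4$, a contradiction.
\end{proof}

\subsubsection{Theorem~\ref{thm:naive}}

\begin{proof}
(i) A true conjunction of $j$ distinct atoms stays true with probability $\alpha^j$, and a false one stays false. Replacing $q$ by $1-q$ only changes the sign of $\Gamma$. The variance bound is~\eqref{eq:var}, applied to the differences of the scores.

For (ii) and (iii), fix $\rho\in(0,1)$. Write $H_\rho$ for the KG that keeps each fact of $H$ independently with probability $\rho$, and put $\phi(H)=\E f(H_\rho)$.

We first show that $q$ is elementary if $\phi(H)$ depends only on $f(H)$. Replacing $f$ by $1-f$ if necessary, assume that $f(\emptyset)=0$. Then $\phi(\emptyset)=0$, so $\phi=cf$ for a constant $c$. By M\"obius inversion there are unique coefficients $a_X$ with $f(H)=\sum_{X\subseteq H}a_X$ for all $H$. The coefficients of $\phi$ are $\rho^{|X|}a_X$, so $\rho^{|X|}=c$ whenever $a_X\ne0$. All such sets $X$ therefore have the same size, and each satisfies $a_X=f(X)=1$. Two different ones, $X$ and $X'$, would give $f(X\cup X')\ge2$. Since $f$ is not constant, there is exactly one. It is preserved by every permutation that fixes $t$, so all its entities are entries of $t$. Thus $f$ is the conjunction of the facts of $X$.

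Now let $q$ be non-elementary. Then there are $H,H'$ with $f(H)=f(H')$ and $\phi(H)>\phi(H')$. Choose an integer $p$ with $p(\phi(H)-\phi(H'))\ge3$, and put $\varepsilon=1/(p+1)$. Form a group of $p+1$ test queries on disjoint pieces. In $p$ of them, the piece of $\mA$ is a copy of $H$ and the piece of $\mB$ is a copy of $H'$. In the last one, the prediction of $\mA$ is false and that of $\mB$ is true. Let $G$ be the union of many disjoint copies of this group. Then $\Gamma(G)=-\varepsilon$ and $\E\,\Gamma(G_\rho)\ge2\varepsilon$. By the law of large numbers, $P(\Gamma(G_\rho)\ge\varepsilon)\to1$. Taking $\rho=\alpha$ proves (ii).

For (iii), put $\alpha_i=1-\beta_i$, assume that $\alpha_1<\alpha_2$, and take $\rho=\alpha_1/\alpha_2$. Observing $\Gf=G$ at rate $\alpha_1$ gives the same law of $\Gt$ as observing the random graph $\Gf=G_\rho$ at rate $\alpha_2$. Under this one law, a rule valid at both rates would choose $\mB$ with probability at least $2/3$ and $\mA$ with probability at least $2/3-o(1)$. This is impossible.
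\end{proof}

\subsubsection{Corollary~\ref{cor:syntax}}

\begin{proof}
If no negated atom contains a quantified variable, the negated atoms can be moved outside the quantifiers, so $q$ is tame.

Otherwise, choose a negated atom and a quantified variable $y$ in it. Give each slot, and each quantified variable other than $y$, its own entity. Give $y$ a further $m$ entities. Let $H$ contain the instances of all unnegated atoms and of the chosen atom, for each of the $m$ values of $y$. Then $|H|\le\ell m$.

The relations are distinct, and every quantified variable occurs in an unnegated atom. So the only assignments that satisfy the unnegated atoms are the $m$ intended ones. Each of them violates the chosen negation, and $q$ is false. Deleting any one of the $m$ instances of the chosen atom makes $q$ true, because the relations of the other negated atoms have no facts. Hence there are at least $m$ pivots, and $q$ is not tame by Theorem~\ref{thm:pres}.
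\end{proof}

\subsubsection{Corollary~\ref{cor:rank}}

\begin{proof}
Use the two experiments from the proof of Theorem~\ref{thm:lower}, with $t=(a,b,c)$ and
\[
H=\{r_1(a,y_i),\ r_2(b,y_i),\ r_3(y_i,c):1\le i\le m\}.
\]
The pivots are the $m$ facts with relation $r_2$. For each test query, identify the anchors of its two pieces, so that the two tuples become $(a,b,c)$ and $(a,b,c')$. The intermediate entities stay distinct. This changes neither the truth values of the tuples nor the total variation distance between the experiments. On every subgraph, the answers to $(a,b,?)$ form a subset of $\{c,c'\}$.

Let $\mA$ put $c$ in position $1$ and $c'$ in position $j$, and let $\mB$ do the reverse. If both or neither of $c,c'$ are answers, the two filtered scores are equal. If exactly one is an answer, the model that ranks it first gains $h(1)-h(j)$. So the gap is $h(1)-h(j)$ times the gap of the prediction benchmark, and the conclusion follows as in Theorem~\ref{thm:lower}.
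\end{proof}

\end{document}
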